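\documentclass{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Asc}{Asc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assumption}{Assumption}

\title{Alternating steps need polynomially fewer passes for nonsmooth nonconvex-concave adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial training every example has its own adversarial variable, and the $n$ examples are processed in passes. A simultaneous method evaluates gradients at one point per example and pass. An alternating method evaluates them at two consecutive points, so it can train at once on the adversarial example it has just computed. We determine what this difference is worth for losses that are weakly convex and Lipschitz, but possibly nonsmooth, in the model, and smooth and concave in a bounded adversarial variable. In the dimension-free worst case, an $\epsilon$-stationary point of the max function costs the best simultaneous method $\Theta(\epsilon^{-4})$ passes for every $n$. It costs the best alternating method $\tilde\Theta(\epsilon^{-3}+n^{-1/3}\epsilon^{-4})$ passes. The latter bound is attained with one momentum ascent step and one anchored descent step per visit. The lower bounds hold for all randomized methods that query feasible points, and they use polytopes of exponential dimension.
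\end{abstract}

\section{Introduction}

We study adversarial training in the form
\begin{equation}\label{eq:problem}
  \min_{x\in X}\ \max_{y_1,\dots,y_n}\ \frac1n\sum_{i=1}^n\big\{\Phi_i(x,y_i)-h_i(y_i)\big\},
\end{equation}
where $x$ is the model and $y_i$ is the adversarial variable of the $i$-th example. The coupling functions $\Phi_i$ are weakly convex and Lipschitz in $x$, and concave and smooth in $y_i$. The regularizers $h_i$ are convex with bounded domains, see Assumptions~\ref{ass:sets}--\ref{ass:gap}.

One can solve such problems in passes over the data, storing $y_i$ from one pass to the next~\cite{atta,atas}. When example $i$ comes up, gradient descent ascent (GDA) may take both gradients at the same point. In the smooth unconstrained case this gives
\begin{equation*}
  \text{(simultaneous)}\quad
  \left\lfloor\begin{array}{l}
    y_i^+=y_i+\eta_y\nabla_y\Phi_i(x,y_i)\\
    x^+=x-\eta_x\nabla_x\Phi_i(x,y_i).
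  \end{array}\right.
\end{equation*}
It may instead descend at the new adversarial point:
\begin{equation*}
  \text{(alternating)}\quad
  \left\lfloor\begin{array}{l}
    y_i^+=y_i+\eta_y\nabla_y\Phi_i(x,y_i)\\
    x^+=x-\eta_x\nabla_x\Phi_i(x,y_i^+).
  \end{array}\right.
\end{equation*}

Bo\c{t} and B\"ohm~\cite{bb} proved convergence rates for alternating GDA on this class of coupling functions. Their rates have the same order as those for simultaneous GDA~\cite{ljj}, and they left open whether alternation has a provable advantage. In discussing their experiments they suggest a reason for one: the simultaneous scheme waits a whole pass before it trains on the adversarial example it has computed.

In the usual oracle model the order of the updates is worth at most a factor of two, since two simultaneous evaluations reproduce an alternating step. Known separations therefore compare particular algorithms. When the data come in passes this simulation breaks down, because the second evaluation is a pass away. This leads to the question:
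\begin{center}
\textbf{Can an alternating method beat every simultaneous method on nonconvex minimax problems, and by how much?}
\end{center}

\paragraph{Optimality}
As in~\cite{bb,ljj,rafique}, we measure stationarity through the \emph{max function}
\[
  \psi(x):=\frac1n\sum_{i=1}^n\max_{y}\,\{\Phi_i(x,y)-h_i(y)\}\quad(x\in X),
  \qquad \psi(x):=+\infty\quad(x\notin X).
\]
A random point $x\in X$ is \emph{$\epsilon$-stationary} if $\E\norm{\nabla\psi_\lambda(x)}\le\epsilon$, where $\psi_\lambda$ is the Moreau envelope defined in Section~\ref{sub:weak}.

\paragraph{Contributions}
Let $\mathcal C_{\rm sim}$, $\mathcal C_{\rm alt}$ and $\mathcal C_{\rm free}$ be the smallest numbers of oracle calls with which simultaneous, alternating and unrestricted methods can guarantee an $\epsilon$-stationary point, uniformly over all instances and dimensions. A call concerns one example at one feasible point. The three classes are defined in Section~\ref{sub:oracle}.

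\begin{theorem}\label{thm:main}
Fix the positive constants in Assumptions~\ref{ass:sets}--\ref{ass:gap}. There are $c,C,\epsilon_0>0$, depending only on them, such that for all $n\ge1$ and $0<\epsilon\le\epsilon_0$
\begin{gather*}
  c\,n\epsilon^{-4}\le\mathcal C_{\rm sim}\le C\,n\epsilon^{-4},\\
  c\Big(n\epsilon^{-3}+\frac{n^{2/3}\epsilon^{-4}}{\log^{1/3}(1/\epsilon)}\Big)
  \le\mathcal C_{\rm alt}\le
  C\Big(n\epsilon^{-3}+(1+\log n)^{1/3}n^{2/3}\epsilon^{-4}\Big),\\
  c\min\{n^{1/2},\epsilon^{-1}\}\epsilon^{-4}\le\mathcal C_{\rm free}\le C\min\{n^{1/2},\epsilon^{-1}\}\epsilon^{-4}.
\end{gather*}
\end{theorem}

The first two lines are our main result. Up to logarithms, alternation saves a factor $\min\{n^{1/3},\epsilon^{-1}\}$. Once $n/(1+\log n)\ge\epsilon^{-3}$, the optimal numbers of passes are $\Theta(\epsilon^{-4})$ and $\Theta(\epsilon^{-3})$, with no logarithmic gap. Momentum, optimism, adaptive step sizes and unlimited memory cannot remove this difference. The third line is a benchmark, which shows what remains to be gained from multistep attacks.

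Two restrictions should be kept in mind. The alternating method attaining the bound is not plain GDA, since it uses momentum in $y_i$ and proximal anchors in $x$. Also, the separation depends on allowing nonsmoothness in $x$, as~\cite{bb} does; see Section~\ref{sub:altvssim}.

\begin{table}[t]
\centering
\caption{Oracle calls needed for an $\epsilon$-stationary point of~\eqref{eq:problem} under Assumptions~\ref{ass:sets}--\ref{ass:gap}. The tilde hides logarithmic factors.}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llc}
\hline
 & methods & oracle calls\\
\hline
\cite{bb} & GDA applied to the full sum & $\cO(n\epsilon^{-6})$\\
\hline
this work & best simultaneous & $\Theta(n\epsilon^{-4})$\\
this work & best alternating & $\tilde\Theta(n^{2/3}\epsilon^{-4}+n\epsilon^{-3})$\\
this work & best unrestricted & $\Theta(\min\{n^{1/2}\epsilon^{-4},\epsilon^{-5}\})$\\
\hline
\end{tabular}
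\end{table}

\paragraph{Roadmap}
Section~\ref{sec:prelim} fixes the setting and provides two standard estimates. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bounds of Theorem~\ref{thm:main}. Section~\ref{sub:altvssim} explains where alternation enters the proofs.

\subsection{Related literature}

\paragraph{Alternating and simultaneous updates}
For strongly convex-strongly concave problems, alternating GDA has a better dependence on the condition number than simultaneous GDA. This was shown locally in~\cite{zwlg} and globally in~\cite{lcy}. These results compare two fixed update rules. We are not aware of an earlier separation that holds against all simultaneous methods.

\paragraph{Stored adversarial examples}
Reusing perturbations across passes was proposed in~\cite{atta}. In~\cite{atas} it is analyzed through regret bounds, as stochastic descent combined with block coordinate ascent. The experiments of~\cite{bb} use stored perturbations, whereas its theorems concern a single dual variable that is updated in every iteration.

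\paragraph{Oracle complexity}
For one jointly smooth nonconvex-concave function the deterministic complexity is $\Theta(\epsilon^{-3})$~\cite{pzl}; see also~\cite{diag,wgy}, and~\cite{wu} for finite sums. Lipschitz weakly convex minimization can be done with $\cO(\epsilon^{-4})$ subgradients~\cite{dd}, and lower bounds for it are the subject of~\cite{lipan,liu}. We claim no novelty for the exponent $4$ at $n=1$.

\paragraph{Techniques}
Our outer loop is the inexact proximal point method, as in~\cite{rafique}. Accelerating the dual player against a nearly optimal primal response is the idea of~\cite{diag}. We produce this response within a pass, using online gradient descent~\cite{hak} and an argument for sampling without replacement in the spirit of~\cite{shamir}. The multistep method is a form of gradient sliding~\cite{lan}. The lower bounds use chains of hidden coordinates~\cite{cdhs}, inner chains that interleave the two players~\cite{ox,ltzj,pzl}, tie-breaking offsets~\cite{nem}, and separate hidden directions for different summands~\cite{ws}. The new ingredients are a chain whose primal half is shared while its dual half is private to each example, and the link functions~\eqref{eq:blocks}, which yield the exponent $2/3$.

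\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean unless stated otherwise.

\subsection{Assumptions}

\begin{assumption}\label{ass:sets}
The set $X\subseteq\R^d$ is closed and convex and contains the initial point $x_0$. Each $h_i$ is proper, convex and lower semicontinuous, and $Y_i:=\dom h_i$ is compact with diameter at most $D$.
\end{assumption}

\begin{assumption}\label{ass:coupling}
Each $\Phi_i\colon X\times Y_i\to\R$ has the following properties.
\begin{enumerate}
\item[(i)] For every $x\in X$, the function $\Phi_i(x,\cdot)$ is concave and has an $\ell$-Lipschitz gradient on $Y_i$.
\item[(ii)] For every $y\in Y_i$, the function $\Phi_i(\cdot,y)$ is $L$-Lipschitz and $\rho$-weakly convex on $X$. The latter means that $\Phi_i(\cdot,y)+\frac\rho2\norm{\cdot}^2$ is convex.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:gap}
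We have $\psi(x_0)-\inf\psi\le\Delta$.
\end{assumption}

This is the setting of~\cite[Section~3]{bb} for each example, with a constraint as the primal regularizer and with the conditions on $\Phi_i$ imposed on the feasible set only.

\subsection{The oracle and the three classes of methods}\label{sub:oracle}

A \emph{subgradient} of $\Phi_i(\cdot,y)$ at $x\in X$ is a vector $g$ with
\[
  \Phi_i(x',y)\ge\Phi_i(x,y)+\langle g,x'-x\rangle-\tfrac\rho2\norm{x'-x}^2\qquad\forall x'\in X.
\]
By Assumption~\ref{ass:coupling} there is one with $\norm g\le L$. A \emph{call} $(i,x,y)$, with $(x,y)\in X\times Y_i$, returns $\Phi_i(x,y)$, $\nabla_y\Phi_i(x,y)$ and the subgradient of least norm. Our upper bounds work with any subgradient of norm at most $L$. Our lower bounds hold for any oracle whose answer is determined by the values of $\Phi_i$ in an arbitrarily small neighborhood of $(x,y)$.

A method knows $n$, $X$, $x_0$, the $h_i$ and all constants. It may be randomized, and its memory and computation are unlimited. It makes at most a prescribed number of calls and then returns a point of $X$. A \emph{pass} visits every example exactly once, in an order that the method may choose adaptively. We call a method
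\begin{itemize}
\item \emph{simultaneous} if it works in passes and makes one call per visit,
\item \emph{alternating} if it works in passes and makes two consecutive calls per visit,
\item \emph{unrestricted} if it may call any example at any time.
\end{itemize}
Every call may depend on all earlier answers. Thus the second class also contains, for instance, extragradient steps on the current example.

\subsection{Weak convexity}\label{sub:weak}

The function $\psi$ is $\rho$-weakly convex, and it is $L$-Lipschitz on $X$. With $\lambda:=1/(2\rho)$ put
\[
  \psi_\lambda(c):=\min_x\,\{\psi(x)+\rho\norm{x-c}^2\},
\]
and let $\hat c$ be the minimizer. We use the standard facts~\cite[Section~2]{dd} that $\nabla\psi_\lambda(c)=2\rho(c-\hat c)$ and
\begin{equation}\label{eq:near}
  \psi(x)\ge\psi(\hat c)-\norm{\nabla\psi_\lambda(c)}\,\norm{x-\hat c}-\tfrac\rho2\norm{x-\hat c}^2\qquad\forall x.
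\end{equation}

\begin{lemma}\label{lem:outer}
Suppose that a procedure maps every $c\in X$ to a random $c^+\in X$ with
\begin{equation}\label{eq:goal}
  \E\norm{c^+-\hat c}^2\le\frac12\norm{c-\hat c}^2+\frac{\epsilon^2}{16\rho^2}.
\end{equation}
Iterate it $\lceil16\rho\Delta/\epsilon^2\rceil$ times from $x_0$, and return one of its inputs chosen uniformly at random. Then the output is $\epsilon$-stationary.
\end{lemma}
\begin{proof}
We have $\psi_\lambda(c^+)\le\psi(\hat c)+\rho\norm{c^+-\hat c}^2$, and hence
\[
  \E\psi_\lambda(c^+)\le\psi_\lambda(c)-\frac1{8\rho}\norm{\nabla\psi_\lambda(c)}^2+\frac{\epsilon^2}{16\rho}.
\]
Sum these inequalities and use $\psi_\lambda(x_0)-\inf\psi_\lambda\le\Delta$. The output $x$ then satisfies $\E\norm{\nabla\psi_\lambda(x)}^2\le\epsilon^2$.
\end{proof}

Now fix $c\in X$. By Lipschitz continuity, $\hat c$ lies in $X_c:=\{x\in X:\norm{x-c}\le L/\rho\}$. For $\by=(y_1,\dots,y_n)$ define
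\[
  P_i(x,y):=\Phi_i(x,y)-h_i(y)+\rho\norm{x-c}^2,\qquad P(x,\by):=\frac1n\sum_{i=1}^nP_i(x,y_i).
\]
On $X_c$ each $P_i(\cdot,y)$ is $\rho$-strongly convex and $G$-Lipschitz with $G:=3L$, and a call provides a subgradient of norm at most $G$. By the minimax theorem, $P$ has a saddle point $(\hat c,\hat\by)$ on $X_c\times\prod_iY_i$. With $P^*:=P(\hat c,\hat\by)$ we have
\begin{equation}\label{eq:saddle}
  P(x,\hat\by)\ge P^*+\tfrac\rho2\norm{x-\hat c}^2\quad(x\in X_c),\qquad
  P_i(\hat c,y)\le P_i(\hat c,\hat y_i)\quad(y\in Y_i).
\end{equation}

\subsection{The ascent step}

We use the accelerated proximal-gradient step of~\cite{at}. For $y,z\in Y_i$ and $\theta\in(0,1]$, define $(y^+,z^+)=\Asc_i(x,\theta;y,z)$ by
\[
  \left\lfloor\begin{array}{l}
  z^+=\prox_{h_i/(\theta\ell)}\big(z+\frac1{\theta\ell}\nabla_y\Phi_i(x,(1-\theta)y+\theta z)\big)\\
  y^+=(1-\theta)y+\theta z^+.
  \end{array}\right.
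\]
It costs one call. The weights are given by $\theta_1=1$ and $\theta_s^2=(1-\theta_s)\theta_{s-1}^2$ with $\theta_s>0$. They decrease and satisfy $\theta_s\le2/(s+1)$.

\begin{lemma}\label{lem:ascent}
For $(y^+,z^+)=\Asc_i(x,\theta;y,z)$ we have
\[
  P_i(x,y^+)\ge(1-\theta)P_i(x,y)+\theta P_i(x,\hat y_i)-\frac{\theta^2\ell}2\big(\norm{z-\hat y_i}^2-\norm{z^+-\hat y_i}^2\big).
\]
\end{lemma}
\begin{proof}
Let $\tilde P$ be $P_i(x,\cdot)$ with $\Phi_i(x,\cdot)$ replaced by its linearization at $(1-\theta)y+\theta z$. Smoothness of $\Phi_i(x,\cdot)$ and concavity of $\tilde P$ give
\[
  P_i(x,y^+)\ge(1-\theta)\tilde P(y)+\theta\big(\tilde P(z^+)-\tfrac{\theta\ell}2\norm{z^+-z}^2\big).
\]
The point $z^+$ maximizes the $\theta\ell$-strongly concave function $\tilde P-\frac{\theta\ell}2\norm{\cdot-z}^2$. Compare it with $\hat y_i$ and use $\tilde P\ge P_i(x,\cdot)$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

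\subsection{Alternating methods}

\begin{algo}[alternating passes]\label{alg:alt}
Let $c\in X$ and integers $S\ge1$, $J\ge4$ be given. Put $\gamma=\rho J/4$ and $u_0=c$, and choose any $z_i\in Y_i$. Stage $j=0,\dots,J-1$ sets $y_i=z_i$ for all $i$ and performs passes $s=1,\dots,S$. Each pass draws a fresh uniform permutation $(i_1,\dots,i_n)$, starts at $x_1=u_j$, and runs
\[
  (t=1,\dots,n)\quad
  \left\lfloor\begin{array}{l}
  (y_{i_t},z_{i_t})\leftarrow\Asc_{i_t}(x_t,\theta_s;y_{i_t},z_{i_t})\\[2pt]
  x_{t+1}=\proj_{X_c}\big(x_t-\frac1{\gamma t}(g_t+\gamma(x_t-u_j))\big).
  \end{array}\right.
\]
Here $g_t$ is the subgradient of $P_{i_t}(\cdot,y_{i_t})$ at $x_t$, evaluated at the updated $y_{i_t}$. The last pass of the stage sets $u_{j+1}=x_{n+1}$. The output is $c^+=\frac1J\sum_{j<J}u_j$.
\end{algo}

\begin{theorem}\label{thm:alt}
Let Assumptions~\ref{ass:sets}--\ref{ass:gap} hold, and put
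\[
  A:=\frac{23040\,L^2(1+\log n)}{n\epsilon^2},\qquad B:=\frac{16D\sqrt{\rho\ell}}{\epsilon}.
\]
Algorithm~\ref{alg:alt} with $S=\lceil\min\{B,(B^2/A)^{1/3}\}\rceil$ and $J=\lceil\max\{4,SA,B^2/S^2\}\rceil$ satisfies~\eqref{eq:goal}. Consequently, an alternating method finds an $\epsilon$-stationary point in
\[
  \cO\Big(\big(1+\rho\Delta\epsilon^{-2}\big)\big(1+A+B+A^{1/3}B^{4/3}\big)\Big)
\]
passes. For fixed constants and $\epsilon\le1$ this is $\cO\big(\epsilon^{-3}+((1+\log n)/n)^{1/3}\epsilon^{-4}\big)$.
\end{theorem}

Consider one stage and write $u=u_j$. Let $\by^s$ and $z_i^s$ be the dual variables after $s$ passes. Define
\begin{gather*}
  Q_i(x,y):=P_i(x,y)+\tfrac\gamma2\norm{x-u}^2,\qquad Q(x,\by):=\frac1n\sum_iQ_i(x,y_i),\\
  q(\by):=\min_{x\in X_c}Q(x,\by),\qquad Z_s:=\frac1n\sum_i\norm{z_i^s-\hat y_i}^2,\qquad \omega:=\frac{G^2(1+\log n)}{\gamma n}.
\end{gather*}
The proof bounds the average value seen in pass $s$,
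\[
  V_s:=\frac1n\sum_{t=1}^nQ_{i_t}(x_t,y^s_{i_t}),
\]
from both sides. The descent steps give the upper bound.

\begin{lemma}\label{lem:descent}
For every $x\in X_c$ and every permutation,
\[
  V_s\le Q(x,\by^s)-\tfrac\gamma2\norm{x_{n+1}-x}^2+2\omega.
\]
In particular, $V_s\le q(\by^s)+2\omega$.
\end{lemma}
\begin{proof}
We have $\norm{x_{t+1}-u}\le(1-\frac1t)\norm{x_t-u}+\frac G{\gamma t}$, so $\norm{x_t-u}\le G/\gamma$ by induction. Thus $g_t+\gamma(x_t-u)$ has norm at most $2G$. It is a subgradient at $x_t$ of the $\gamma$-strongly convex function $Q_{i_t}(\cdot,y^s_{i_t})$. Nonexpansiveness of the projection therefore gives
\[
  Q_{i_t}(x_t,y^s_{i_t})-Q_{i_t}(x,y^s_{i_t})\le\frac{\gamma(t-1)}2\norm{x_t-x}^2-\frac{\gamma t}2\norm{x_{t+1}-x}^2+\frac{2G^2}{\gamma t}.
\]
Average over $t$.
\end{proof}

For the lower bound we must account for the dependence of $x_t$ on the examples already visited.

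\begin{lemma}\label{lem:shuffle}
Conditionally on everything before pass $s$,
\[
  \E V_s\ge(1-\theta_s)q(\by^{s-1})+\theta_sq(\hat\by)-\frac\omega2-\frac{\theta_s^2\ell}2\,\E[Z_{s-1}-Z_s].
\]
\end{lemma}
\begin{proof}
The functions $p_i:=(1-\theta_s)P_i(\cdot,y_i^{s-1})+\theta_sP_i(\cdot,\hat y_i)$ are fixed before the permutation is drawn. They are convex and $G$-Lipschitz on $X_c$, and we extend them to $\R^d$ with the same properties. Let $x^\circ$ minimize $\frac1n\sum_ip_i+\frac\gamma2\norm{\cdot-u}^2$ over $X_c$. The minimal value $\mu$ satisfies
\[
  \mu\ge(1-\theta_s)q(\by^{s-1})+\theta_sq(\hat\by).
\]
By optimality there are $a_i\in\partial p_i(x^\circ)$, with mean $\bar a$, such that $\langle\bar a+\gamma(x^\circ-u),x-x^\circ\rangle\ge0$ on $X_c$. Hence, for $x\in X_c$,
\[
  p_i(x)+\tfrac\gamma2\norm{x-u}^2\ge p_i(x^\circ)+\tfrac\gamma2\norm{x^\circ-u}^2+\langle a_i-\bar a,x-x^\circ\rangle+\tfrac\gamma2\norm{x-x^\circ}^2.
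\]

Insert $i=i_t$ and $x=x_t$. Given $i_1,\dots,i_{t-1}$, the point $x_t$ is determined, and $a_{i_t}-\bar a$ has mean $b_t$, the average of $a_i-\bar a$ over the unvisited examples. The last two terms thus have conditional expectation at least $-\norm{b_t}^2/(2\gamma)$. The unvisited examples form a uniform subset of size $n-t+1$, so $\E\norm{b_t}^2\le G^2/(n-t+1)$. It follows that
\[
  \E\,\frac1n\sum_{t=1}^n\Big(p_{i_t}(x_t)+\tfrac\gamma2\norm{x_t-u}^2\Big)\ge\mu-\frac\omega2.
\]
Applying Lemma~\ref{lem:ascent} at each visit finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Condition on the start of stage $j$, and put $e_s:=q(\hat\by)-\E V_s$. Lemmas~\ref{lem:descent} and~\ref{lem:shuffle} give
\[
  e_s\le(1-\theta_s)e_{s-1}+\tfrac52\omega+\tfrac{\theta_s^2\ell}2\,\E[Z_{s-1}-Z_s],
\]
where the first term is absent for $s=1$. Dividing by $\theta_s^2$ and summing, we obtain
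\[
  e_S\le\tfrac52S\omega+\tfrac{\theta_S^2\ell}2\,\E[Z_0-Z_S].
\]
By~\eqref{eq:saddle} and $\gamma\ge\rho$,
\[
  q(\hat\by)\ge P^*+\min_x\big\{\tfrac\rho2\norm{x-\hat c}^2+\tfrac\gamma2\norm{x-u_j}^2\big\}\ge P^*+\tfrac\rho4\norm{u_j-\hat c}^2.
\]
Lemma~\ref{lem:descent} with $x=\hat c$, together with~\eqref{eq:saddle}, gives
\[
  V_S\le P^*+\tfrac\gamma2\big(\norm{u_j-\hat c}^2-\norm{u_{j+1}-\hat c}^2\big)+2\omega.
\]
These three estimates combine to
\[
  \tfrac\rho4\norm{u_j-\hat c}^2\le\tfrac\gamma2\big(\norm{u_j-\hat c}^2-\E\norm{u_{j+1}-\hat c}^2\big)+\tfrac{\theta_S^2\ell}2\,\E[Z_0-Z_S]+5S\omega.
\]
The $z_i$ are carried over between stages, so both differences telescope in $j$. With $\gamma=\rho J/4$ and $G=3L$ we get
\[
  \E\norm{c^+-\hat c}^2\le\frac12\norm{c-\hat c}^2+\frac{8\ell D^2}{\rho S^2J}+\frac{720\,SL^2(1+\log n)}{\rho^2Jn}.
\]
Since $S^2J\ge B^2$ and $J\ge SA$, each of the last two terms is at most $\epsilon^2/(32\rho^2)$. This proves~\eqref{eq:goal}. The algorithm uses
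\[
  SJ=\cO(S+S^2A+B^2/S)=\cO(1+A+B+A^{1/3}B^{4/3})
\]
passes, and Lemma~\ref{lem:outer} gives the total.
\end{proof}

\subsection{Unrestricted and simultaneous methods}

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{ass:sets}--\ref{ass:gap} hold with fixed constants, and let $\epsilon\le1$. An unrestricted method finds an $\epsilon$-stationary point with $\cO(\min\{n^{1/2},\epsilon^{-1}\}\epsilon^{-4})$ calls. A simultaneous method finds one in $\cO(\epsilon^{-4})$ passes.
\end{theorem}
\begin{proof}
Let $T=\lceil64G^2/\epsilon^2\rceil$, $\eta=2/(\rho T)$ and $S=\lceil B\min\{1,n/T\}^{1/2}\rceil$, with $B$ as in Theorem~\ref{thm:alt}. Start from $x_1=c$ and any $z_i\in Y_i$. In iteration $t=1,\dots,T$, draw $i$ uniformly and independently, and set $y_i=z_i$. Apply $S$ ascent steps at $x_t$ with weights $\theta_1,\dots,\theta_S$, and call the result $(y_i^+,z_i^+)$. Store $z_i^+$ and put $x_{t+1}=\proj_{X_c}(x_t-\eta g_t)$, where $g_t$ is the subgradient of $P_i(\cdot,y_i^+)$ at $x_t$.

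Divide the inequalities of Lemma~\ref{lem:ascent} by $\theta_s^2$ and sum them. This gives the first of the estimates
\begin{align*}
  P_i(x_t,\hat y_i)-P_i(x_t,y_i^+)&\le\tfrac{\theta_S^2\ell}2\big(\norm{z_i-\hat y_i}^2-\norm{z_i^+-\hat y_i}^2\big),\\
  P_i(x_t,y_i^+)-P_i(\hat c,\hat y_i)&\le\tfrac1{2\eta}\big(\norm{x_t-\hat c}^2-\norm{x_{t+1}-\hat c}^2\big)+\tfrac{\eta G^2}2.
\end{align*}
The second follows from the descent step and~\eqref{eq:saddle}. Given the past, the sum of the left-hand sides has expectation at least $\frac\rho2\norm{x_t-\hat c}^2$. The dual terms telescope separately for each of the at most $\min\{n,T\}$ examples drawn. The average $c^+$ of $x_1,\dots,x_T$ therefore satisfies
\[
  \E\norm{c^+-\hat c}^2\le\frac12\norm{c-\hat c}^2+\frac{2G^2}{\rho^2T}+\frac{4\ell D^2\min\{n,T\}}{\rho S^2T},
\]
which implies~\eqref{eq:goal}. The cost is $T(S+1)$ calls, so the first claim follows from Lemma~\ref{lem:outer}.

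For the second claim, regard~\eqref{eq:problem} as a single example with dual variable $\by$ and dual inner product $\frac1n\sum_i\langle y_i,y_i'\rangle$. The assumptions hold with the same constants. One simultaneous pass provides a gradient and a subgradient for this problem, so we can apply the first claim with $n=1$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix positive $\rho,L,\ell,D,\Delta$. For all $n$ and all sufficiently small $\epsilon$, a method that finds an $\epsilon$-stationary point on every instance satisfying Assumptions~\ref{ass:sets}--\ref{ass:gap}, in every dimension, needs
\begin{enumerate}
\item[(i)] $\Omega(\epsilon^{-4})$ passes if it is simultaneous,
\item[(ii)] $\Omega\big(\epsilon^{-3}+(n\log(1/\epsilon))^{-1/3}\epsilon^{-4}\big)$ passes if it is alternating,
\item[(iii)] $\Omega(\min\{n^{1/2},\epsilon^{-1}\}\epsilon^{-4})$ calls if it is unrestricted.
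\end{enumerate}
The implied constants and the threshold for $\epsilon$ do not depend on $n$.
\end{theorem}

We take $x_0=0$ and let every $h_i$ be the indicator of one polytope. It suffices to treat $\rho=L=\ell=D=\Delta=1$. Indeed, given such an instance, choose $a>0$ with $\rho a\le L$ and $\rho a^2\le\min\{\ell D^2,\Delta\}$. The functions $\rho a^2\Phi_i(x/a,y/D)$ then have the prescribed constants, and the gradient of the Moreau envelope is multiplied by $\rho a$.

Throughout, $M$ is an integer larger than a suitable absolute constant, and $\delta:=M^{-9}$. An instance consists of $M$ \emph{windows}, which a method has to work through in order. Each window has $N$ \emph{links} and $m$ hidden primal coordinates.

\subsection{The feasible sets}

Let $K$ be a large integer, to be chosen last. Let $\Pi(k)$ be the polytope of nonnegative vectors $\xi$, indexed by the words $\nu$ of length $1,\dots,k$ over the alphabet $[K]$, such that
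\[
  \sum_{a\in[K]}\xi_a\le1,\qquad\sum_{a\in[K]}\xi_{\nu a}\le\xi_\nu\quad\text{for all words $\nu$ of length less than $k$}.
\]
The coordinates of any one length sum to at most $1$, so $\Pi(k)$ has diameter at most $\sqrt{2k}$. A secret word of length $k$ selects $k$ \emph{hidden coordinates}, namely those indexed by its prefixes. At every point of $\Pi(k)$ they form a nonincreasing sequence in $[0,1]$, and every such sequence occurs.

For a divisor $g$ of $m$, put
\[
  \cX:=\Pi(m/g)^{gM},\qquad
  \cY:=\Big\{(\xi^1,\dots,\xi^M)\in\Pi(N)^M:\sum_{w\in[M]}\sum_{a\in[K]}\xi^w_a\le1\Big\}.
\]
The diameter of $\cY$ is again at most $\sqrt{2N}$.

Each window $w\in[M]$ owns $g$ factors of $\cX$, each with one secret \emph{primal word}. These words are common to all examples. For $x\in\cX$ we list the hidden coordinates of window $w$, word by word, as $x_w=(x_{w,1},\dots,x_{w,m})$. We write $\bar x_w$ for their mean and set $\bar x_0:=1$.

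Each example has its own secret \emph{dual word} for every window. When the example is clear, we denote the hidden coordinates of $y\in\cY$ by $y_{w,1},\dots,y_{w,N}$, and set
\[
  v_{w,l}:=y_{w,l}-y_{w,l+1},\qquad y_{w,N+1}:=0.
\]
As $y$ ranges over $\cY$, the vector $v$ ranges over all nonnegative vectors with sum at most $1$. We call $v_{w,l}$ the weight on link $l$ of window $w$.

\subsection{The coupling functions}

An instance is specified by $g$, $m$, $N$, a number $r$, and \emph{link functions} $H_{i,l}\colon\R^m_+\to\R_+$ for $i\in[n]$ and $l\in[N]$. We use four instances.

\begin{enumerate}
\item[(a)] \emph{Simultaneous methods.} Take $g=1$, $m=N=M$, $r=1$ and $H_{i,l}(\xi)=\xi_l$.

\item[(b)] \emph{Alternating methods, first term.} Take $g=m=1$, $N=\lfloor\sqrt M\rfloor$ and $r=1/N$. Let $H_{i,l}=0$ for $l\le N/20$, and $H_{i,l}(\xi)=\xi$ otherwise.

\item[(c)] \emph{Alternating methods, second term.} Put $\Lambda=2\log_2(2/\delta)$ and $r=(72n\Lambda)^{-1/3}$. This instance is used only if $Mr^2\ge2$. Take $g=1$, $N=\lfloor Mr\rfloor$ and $m=n(N+1)$. Split $[m]$ into consecutive blocks $I_0,\dots,I_N$ of size $n$, and let
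\begin{equation}\label{eq:blocks}
  H_{i,l}(\xi)=
  \begin{cases}
    \min\Big\{\frac1n\sum_{j\in I_{l-1}}\xi_j,\ 4\min_{j\in I_l}\xi_j\Big\}&\text{if }l\le N/5,\\[4pt]
    \frac1n\sum_{j\in I_{l-1}}\xi_j&\text{otherwise.}
  \end{cases}
\end{equation}

\item[(d)] \emph{Unrestricted methods.} Take $g=n$ if $n\le M/4$, and $g=\lfloor M/40\rfloor$ otherwise. Split the examples into $g$ groups of size at most $1.1\,n/g$. Put $r=g^{-1/2}$, $N=\lfloor Mr\rfloor$ and $m=gN$. For $i$ in group $k$, let $H_{i,l}(\xi)=\xi_{(k-1)N+l}$.
\end{enumerate}

In all four cases
\begin{equation}\label{eq:params}
  \lfloor\sqrt M\rfloor\le N\le Mr,\qquad \frac1N\le r\le1,\qquad m\le M^3.
\end{equation}
Each $H_{i,l}$ is a minimum of linear forms whose coefficients are nonnegative and sum to at most $4$. It is therefore concave, nondecreasing, and $4$-Lipschitz in the maximum norm. Moreover,
\begin{equation}\label{eq:mean}
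  \frac1{nN}\sum_{i,l}H_{i,l}(\xi)\le\frac{1.1}m\sum_j\xi_j,
\end{equation}
and $H_{i,l}(1,\dots,1)=1$ except for the links $l\le N/20$ of instance~(b).

For $a>0$ and $v\ge0$, define
\[
  b_a(v):=\int_0^v\min\{1,(2-t/a)_+\}\,dt.
\]
This function is concave in $v$, has a $1/a$-Lipschitz derivative, and is nondecreasing in $a$. It equals $v$ on $[0,a]$ and is at most $\min\{v,3a/2\}$. Put $\beta:=b_r$ and $\alpha:=b_{6m\delta}$. By~\eqref{eq:params} we have $6m\delta\le r$, so $\alpha\le\beta$.

With $\sigma(t):=(2t-1)_+^2$, define
\begin{gather*}
  s_w:=\sigma(\bar x_w),\qquad u_{w,j}:=(x_{w,j}-\delta)_+,\qquad \tau_j:=(m+j)\delta,\qquad\kappa:=18Nm\delta,\\
  \hat H_{w,l}(\xi,s):=\min\{H_{i,l}(\xi),2s_0,\dots,2s_{w-1}\}.
\end{gather*}
Note that $s_0=1$. The unscaled coupling function of example $i$ is
\begin{equation}\label{eq:F}
  F_i(x,y):=\sum_{w=1}^M\big[(s_{w-1}-s_w)y_{w,1}-s_w(2+\bar x_{w-1})\big]+\sum_{w,l}E_{w,l}+\kappa\sum_{w,j}u_{w,j},
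\end{equation}
where, with $v=v_{w,l}$,
\begin{equation}\label{eq:E}
  E_{w,l}:=\beta(v)-v-\tfrac12\big(\beta(v)-\alpha(v)\big)\hat H_{w,l}(x_w+\tau,s)-\tfrac12\alpha(v)\hat H_{w,l}(u_w,s).
\end{equation}

The factor $s_{w-1}-s_w$ draws the dual weight to the first unfinished window. There the link terms reward the primal player for raising $x_w$. The small quantities $\alpha$, $\tau$, $\delta$ and $\kappa$ make $F_i$ insensitive to guessing while preserving its convexity properties. They barely affect its values. Indeed, let $F_i^0$ be~\eqref{eq:F} without the last sum and with $E_{w,l}$ replaced by $\beta(v)-v-\frac12\beta(v)\hat H_{w,l}(x_w,s)$. Then
\begin{equation}\label{eq:close}
  |F_i-F_i^0|\le4m\delta+\kappa Mm\le22/M.
\end{equation}

Finally we rescale:
\begin{equation}\label{eq:scaled}
  \Phi_i(x,y):=\frac{F_i\big(\sqrt{Mm}\,x,\sqrt{2N}\,y\big)}{48M},\qquad X:=\frac{\cX}{\sqrt{Mm}},\qquad Y_i:=\frac{\cY}{\sqrt{2N}}.
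\end{equation}
Hidden coordinates and their means always refer to the unscaled point.

\begin{lemma}\label{lem:class}
For every choice of the secret words, \eqref{eq:scaled} satisfies Assumptions~\ref{ass:sets}--\ref{ass:gap} with $\rho=L=\ell=D=\Delta=1$.
\end{lemma}
\begin{proof}
The diameter bound is clear. The bound on $\Delta$ follows from $F_i(0,y)\le1$ and $F_i(x,0)\ge-3M$. We show that $F_i$ is concave with an $8/r$-Lipschitz gradient in $y$, and that it is $48/m$-weakly convex and $23\sqrt{M/m}$-Lipschitz in $x$. Since $N\le Mr$, this implies the claim.

\emph{The dual variable.} In~\eqref{eq:E} the coefficients of $\beta(v)$ and $\alpha(v)$ are
\[
  1-\tfrac12\hat H_{w,l}(x_w+\tau,s)\in[0,1],\qquad
  \tfrac12\big(\hat H_{w,l}(x_w+\tau,s)-\hat H_{w,l}(u_w,s)\big)\in[0,6m\delta].
\]
Thus $E_{w,l}$ is concave in $v$, and its derivative is Lipschitz with constant $1/r+1\le2/r$. The linear map $y\mapsto v$ has norm at most $2$, which gives the constant $8/r$.

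\emph{Weak convexity.} Fix $y$ and treat $s$ as an independent variable. Let $C(x,s)$ be~\eqref{eq:F} without the terms $-s_w(2+\bar x_{w-1})$. The expression
\begin{equation}\label{eq:uterms}
  \kappa\sum_{w,j}u_{w,j}-\tfrac12\sum_{w,l}\alpha(v_{w,l})\hat H_{w,l}(u_w,s)
\end{equation}
is convex in $(u,s)$. Since $\alpha\le9m\delta$, its slopes in each $u_{w,j}$ lie in $[0,\kappa]$. As $u$ is convex in $x$ and $\beta\ge\alpha$, the function $C$ is jointly convex.

We obtain a subgradient of $C$ by choosing an active linear form in every minimum and applying the chain rule. Each of its $s$-components is at most $2$ in absolute value: at most $1$ comes from the first sum in~\eqref{eq:F}, and at most $\sum\beta(v_{w,l})\le1$ from the links. On $[0,1]$ we have $0\le\sigma'\le4$, and $\sigma'$ is $8$-Lipschitz. The map $x\mapsto(\bar x_w)_{w\in[M]}$ has norm $m^{-1/2}$. It follows that $C(x,s(x))$ is $16/m$-weakly convex.

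As a function of the means, the omitted sum has a Lipschitz gradient. Almost everywhere its Hessian is tridiagonal, with diagonal entries at most $24$ and off-diagonal entries at most $4$ in absolute value. It therefore contributes at most $32/m$.

\emph{Lipschitz continuity.} The subgradient of $F_i(\cdot,y)$ just constructed has three parts. The part passing through the means has coefficients at most $4(2+3)+1=21$, and hence norm at most $21\sqrt{M/m}$. The part passing through $u$ in~\eqref{eq:uterms} has norm at most $\kappa\sqrt{Mm}\le\sqrt{M/m}$. The remaining part is
\[
  \zeta=-\tfrac12\sum_{w,l}\big(\beta(v_{w,l})-\alpha(v_{w,l})\big)\zeta_{w,l},
\]
where $\zeta_{w,l}$ is the $x$-gradient of the form chosen in $\hat H_{w,l}(x_w+\tau,s)$. It is zero if that form is one of the $2s_{w'}$. It remains to prove $m\norm\zeta^2\le M$.

In instances (a) and (b) we have $\norm\zeta\le1$ and $m\le M$. For the other two we use $\sum\beta(v_{w,l})^2\le3r/2$. In (d) the nonzero $\zeta_{w,l}$ are orthonormal, so $m\norm\zeta^2\le gNr\le M$.

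In (c), call a link \emph{sharp} if the chosen form is $4\xi_j$ for some $j\in I_l$. We claim that at most $\Lambda$ links are sharp. First suppose that $\bar x_w>1/2$. The index $j$ of a sharp link is at most $m/4$, so monotonicity of $x_w$ gives $x_{w,j}>1/4$. Then $4(x_{w,j}+\tau_j)$ exceeds $1+2m\delta$, which bounds the block mean in~\eqref{eq:blocks}. Hence window $w$ has no sharp link. Next suppose that $\bar x_{w'}\le1/2$ for some $w'<w$. Then $2s_{w'}=0<4\tau_j$, and again window $w$ has no sharp link. So only one window $w$ can contain sharp links.

In this window let $p_l$ be $m\delta$ plus the last coordinate of $x_w$ in $I_l$, and put $p_{-1}=1+m\delta$. The sequence $(p_l)$ is nonincreasing and lies in $[\delta,2]$. If link $l$ is sharp, then
\[
  4p_l\le4\min_{j\in I_l}(x_{w,j}+\tau_j)\le\frac1n\sum_{j\in I_{l-1}}(x_{w,j}+\tau_j)\le2p_{l-2}.
\]
This can happen at most $\log_2(2/\delta)$ times for each parity of $l$, which proves the claim.

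The gradients of the block means are mutually orthogonal with squared norm $1/n$. Those of the sharp links are mutually orthogonal with squared norm $16$. Using $m\le2nMr$, we conclude that
\[
  m\norm\zeta^2\le2nMr\Big(\frac{3r}{4n}+18\Lambda r^2\Big)=M\Big(\frac32r^2+\frac12\Big)\le M.\qedhere
\]
\end{proof}

\subsection{Properties of the max function}

We next show that no point is nearly stationary while the last window is unfinished.

\begin{lemma}\label{lem:stationary}
In each of the four instances, every $x\in X$ with $\bar x_M\le1/2$ satisfies
\[
  \norm{\nabla\psi_{1/2}(x)}>\epsilon_M:=\frac1{2000\sqrt M}.
\]
\end{lemma}
\begin{proof}
We first work with the functions $F_i^0$. Their max function is
\[
  \psi^0(x)=W(x,s(x))-\sum_ws_w(2+\bar x_{w-1}),
\]
where $a_w:=s_{w-1}-s_w$ and
\[
  W(x,s):=\frac1n\sum_{i=1}^n\ \max_{v\ge0,\ \sum v_{w,l}\le1}\ \sum_{w,l}\Big[(a_w-1)v_{w,l}+\big(1-\tfrac12\hat H_{w,l}(x_w,s)\big)\beta(v_{w,l})\Big].
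\]
For fixed $s$, the function $W$ is convex and nonincreasing in the hidden coordinates. Raising one $s_w$ by $\eta\ge0$ raises $W$ by at most $\eta$.

Take $x\in\cX$ with $\bar x_M\le0.6$. For a window $w$, let $x'\in\cX$ agree with $x$ outside that window and have $x'_w=(1,\dots,1)$. Then $\norm{x'-x}\le\sqrt{2m}$. For $t\in[0,1]$ put $x^t=(1-t)x+tx'$. Since $\sigma$ is convex, passing to $x^t$ raises $s_w$ by at least $t\sigma'(\bar x_w)(1-\bar x_w)$. With $s=s(x)$ and $s_{M+1}:=0$ we obtain
\begin{equation}\label{eq:three}
  \psi^0(x)-\psi^0(x^t)\ge t\Big[\sigma'(\bar x_w)(1-\bar x_w)+s_{w+1}(1-\bar x_w)+\big(W(x,s)-W(x',s)\big)\Big].
\end{equation}
All three terms in the bracket are nonnegative. We choose $w$ so that one of them is at least $1/12$. Note that $s_w<1/8$ implies $\bar x_w<0.68$.

If some $s_w$ lies in $[1/8,7/8]$, the first term equals $2\sqrt{s_w}(1-\sqrt{s_w})\ge0.12$. If $s_w<1/8$ and $s_{w+1}>7/8$ for some $w$, the second term is at least $0.28$.

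Suppose that neither case occurs. Since $s_0=1$ and $s_M<1/8$, there is a $w$ with $s_0,\dots,s_{w-1}>7/8$ and $s_w,\dots,s_M<1/8$. Then $a_w>3/4$, while $a_{w'}<1/8$ for $w'\ne w$. Choosing $v_{w,l}=1/N\le r$ for all $l$ and using~\eqref{eq:mean} gives
\[
  W(x,s)\ge a_w-0.55\,\bar x_w\ge a_w-0.374.
\]
At $x'$, each summand in $W$ is at most $a_w-\frac12$ times the weight on its link. The only exceptions are the links $l\le N/20$ of window $w$ in instance~(b), each of which may add a further $\beta/2\le3/(4N)$. Hence $W(x',s)\le a_w-0.5+0.0375$, and the third term is at least $1/12$.

Now suppose that the lemma fails at some $c\in X$. Then $\norm{\hat c-c}\le\epsilon_M/2$, so the means of $c$ and $\hat c$ in window $M$ differ by at most $\sqrt M\epsilon_M/2<0.1$. Apply~\eqref{eq:three} at the unscaled version of $\hat c$. After scaling, the move has length at most $t\sqrt{2/M}$. By~\eqref{eq:close} and~\eqref{eq:near},
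\[
  \frac1{48M}\Big(\frac t{12}-\frac{44}M\Big)\le\epsilon_M\,t\sqrt{2/M}+\frac{t^2}M.
\]
For $t=1/1152$ this reads $1/1152-1056/M\le\sqrt2/2000$, which is false for large $M$.
\end{proof}

\subsection{What a method can learn}

Draw all letters of all secret words independently and uniformly. A \emph{schedule} discloses longer and longer prefixes of these words, by a rule that depends only on the sequence of examples called. A hidden coordinate is \emph{disclosed} if the prefix that indexes it is.

A call is \emph{lucky} if one of its hidden coordinates is undisclosed when the call is chosen and has value at least $\delta$. We use the same word for the output. The \emph{truncation} of $F_i$ at a call is obtained by substituting $0$ in~\eqref{eq:F} for all hidden coordinates that are still undisclosed after that call. A schedule is \emph{valid} if $F_i$ agrees with its truncation near every call that is not lucky.

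\begin{lemma}\label{lem:guess}
Suppose that a class of methods has a valid schedule for $T$ calls, which discloses at most $m/4$ primal coordinates of window $M$. Let $K\ge4gM(T+1)/\delta$. Then for each method in the class that makes at most $T$ calls, some choice of the secret words gives an output $x$ with $\E\norm{\nabla\psi_{1/2}(x)}>\epsilon_M/2$.
\end{lemma}
\begin{proof}
Run the method with each call answered from the truncation. Everything it sees is then determined by its own randomness and the disclosed letters. Conditionally on these, the other letters are independent and uniform.

Fix a feasible point and a word. At most $1/\delta$ values of the first undisclosed letter select a coordinate of size at least $\delta$. The later hidden coordinates of the word are no larger. A call involves at most $2gM$ words, so it is lucky with probability at most $2gM/(\delta K)$. The same holds for the output.

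With probability at least $1/2$, neither a call nor the output is lucky. On this event the run coincides with the run on the true instance, and the output has $\bar x_M\le1/4+\delta\le1/2$. Lemma~\ref{lem:stationary} gives the claimed inequality on average over the words, and hence for one choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $M=\lfloor(4000\epsilon)^{-2}\rfloor$, so that $\epsilon_M/2\ge\epsilon$. By Lemmas~\ref{lem:class} and~\ref{lem:guess}, it suffices to construct long valid schedules.

Our schedules open the windows one at a time, and allot a fixed number of passes or calls to each. When window $w$ opens, we disclose all words of the earlier windows and, for every example, the first dual letter of window $w$. While it is open, we disclose nothing of later windows and at most $m/4$ of its own primal coordinates.

Near a call that is not lucky we then have $s_{w'}=0$ for all $w'\ge w$. Also, $u$ vanishes at all undisclosed coordinates. So the first and last sums in~\eqref{eq:F} involve only disclosed coordinates, as do the links of earlier windows.

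Call link $l$ of window $w'$ \emph{dormant} if $y_{w',l}$ is undisclosed when the call is chosen and $H_{i,l}(u_{w'})=0$ near the call. For such a link we have $v=v_{w',l}<\delta$, so $\alpha(v)=\beta(v)=v$. Thus $E_{w',l}$ vanishes near the call, both in $F_i$ and in its truncation. All links of later windows are dormant. It remains to check the links of the open window, and we omit its index from now on.

\emph{Instance (a).} Allot $\lfloor N/4\rfloor$ simultaneous passes to each window. Before the $p$-th of them, disclose the primal word up to letter $p$. At this time every example has $p$ dual letters disclosed. When an example is called, disclose its dual letter $p+1$.

This is the only call to that example in the pass, so all links $l>p$ are dormant. The other links involve only $x_1,\dots,x_p$ and $y_1,\dots,y_{p+1}$. The schedule is therefore valid. It lasts $M\lfloor M/4\rfloor$ passes, which proves~(i).

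\emph{Instance (b).} Allot $\lfloor N/40\rfloor$ alternating passes to each window, and keep its primal letter undisclosed. At the $p$-th call to an example, disclose its dual letter $p+1$. The links $l>p$ are dormant. Since $p\le N/20$, the other links have $H_{i,l}=0$ and involve only $y_1,\dots,y_{p+1}$. The schedule is valid and lasts $\Omega(M^{3/2})$ passes.

\emph{Instance (c).} Allot $\lfloor N/20\rfloor$ alternating passes to each window. For the $k$-th of them put $p=2k\le N/10$. Before this pass, disclose the blocks $I_0,\dots,I_{p-1}$. At this time every example has $p-1$ dual letters disclosed. At the first call of a visit, disclose dual letter $p$ of the example. At the second call, disclose its dual letter $p+1$ and one more primal letter. At most $p+1\le(N+1)/4$ blocks are disclosed in this way.

Whenever a call of this pass is chosen, $I_p$ still contains an undisclosed coordinate, and all later blocks are undisclosed. By~\eqref{eq:blocks}, $H_{i,l}(u)=0$ for all $l\ge p$. At the first call of a visit the links $l\ge p$ are thus dormant. The others involve only $I_0,\dots,I_{p-1}$ and $y_1,\dots,y_p$.

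At the second call the links $l>p$ are dormant, and only link $p$ needs attention. Besides $I_{p-1}$, $y_p$ and $y_{p+1}$, it involves $\min_{j\in I_p}(x_j+\tau_j)$. Let $j$ be the first index of $I_p$ that is undisclosed when the call is chosen. For every $j'>j$,
\[
  x_j+\tau_j<\delta+\tau_j\le\tau_{j'}.
\]
The later coordinates therefore do not affect the minimum, whether or not they are replaced by $0$. Coordinate $j$ is the one disclosed at this call, so the schedule is valid.

It lasts $\Omega(M^2r)=\Omega(M^2(n\log M)^{-1/3})$ passes. If $Mr^2<2$, so that instance~(c) is not available, then $M^2r<\sqrt2M^{3/2}$ and instance~(b) gives the same bound. Together the two instances prove~(ii).

\emph{Instance (d).} Allot $\lfloor m/4\rfloor$ calls to each window. At the $p$-th call to group $k$, disclose letter $p$ of the $k$-th primal word and dual letter $p+1$ of every example in the group, as far as these letters exist. The links $l>p$ are dormant, and the others involve only coordinates that are now disclosed. The schedule is valid for any order of the calls. It lasts $M\lfloor gN/4\rfloor=\Omega(M^2\sqrt g)$ calls, which proves~(iii).
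\end{proof}

Theorems~\ref{thm:alt}, \ref{thm:free} and~\ref{thm:lower} together give Theorem~\ref{thm:main}.

\subsection{Alternating vs simultaneous}\label{sub:altvssim}

In the upper bound, alternation is what makes Lemmas~\ref{lem:descent} and~\ref{lem:shuffle} refer to the same quantity $V_s$. The ascent step guarantees a large value at the pair $(x_t,y^s_{i_t})$, and the descent step is taken at that same pair.

Instance (a) shows why a delayed descent step is no substitute. A call at a model that has reached link $p$ reveals dual letter $p+1$, but only for the current example. A second call to this example uses that letter to find primal letter $p+1$, which serves all examples. Two calls per visit can thus gain one link per visit, while one call per visit gains only one link per pass.

Some nonsmoothness in $x$ is necessary for Theorem~\ref{thm:lower}(i). Suppose that the $\Phi_i$ are jointly smooth with constant $\rho$ and the $h_i$ are indicators. Then the method of~\cite{pzl}, applied to the full sum as in the proof of Theorem~\ref{thm:free}, needs only $\cO(\epsilon^{-3})$ simultaneous passes.

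\section{Conclusion}

For adversarial training with Lipschitz, weakly convex losses and smooth concave inner problems on bounded domains, alternation reduces the optimal worst-case number of passes from $\Theta(\epsilon^{-4})$ to $\tilde\Theta(\epsilon^{-3}+n^{-1/3}\epsilon^{-4})$. The delay of one pass noticed in~\cite{bb} is therefore a cost that no simultaneous method can avoid on this class.

Our hard instances use polytopes of exponential dimension. We do not know whether the same bounds hold on Euclidean balls, or how much of the gain plain alternating GDA achieves.

\begin{thebibliography}{99}

\bibitem{at} A.~Auslander and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.} 16, 2006.

\bibitem{bb} R.~I.~Bo\c{t} and A.~B\"ohm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. \emph{SIAM J. Optim.} 33, 2023. arXiv:2007.13605.

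\bibitem{cdhs} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.

\bibitem{dd} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29, 2019.

\bibitem{hak} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.} 69, 2007.

\bibitem{atas} Z.~Huang et al. Fast adversarial training with adaptive step size. arXiv:2206.02417, 2022.

\bibitem{lan} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159, 2016.

\bibitem{lcy} J.~Lee, H.~Cho and C.~Yun. Fundamental benefit of alternating updates in minimax optimization. \emph{ICML}, 2024. arXiv:2402.10475.

\bibitem{ltzj} H.~Li, Y.~Tian, J.~Zhang and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.

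\bibitem{lipan} J.~Li and S.~Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

\bibitem{ljj} T.~Lin, C.~Jin and M.~I.~Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020.

\bibitem{liu} K.~Liu. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675, 2026.

\bibitem{nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity} 10, 1994.

\bibitem{ox} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.

\bibitem{pzl} S.~Pan, T.~Zheng and J.~Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.

\bibitem{rafique} H.~Rafique, M.~Liu, Q.~Lin and T.~Yang. Weakly-convex--concave min--max optimization: provable algorithms and applications in machine learning. \emph{Optim. Methods Softw.} 37, 2022.

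\bibitem{shamir} O.~Shamir. Without-replacement sampling for stochastic gradient methods. \emph{NeurIPS}, 2016.

\bibitem{diag} K.~K.~Thekumparampil, P.~Jain, P.~Netrapalli and S.~Oh. Efficient algorithms for smooth minimax optimization. \emph{NeurIPS}, 2019.

\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{wgy} Q.~Wu, Z.~Gu and J.~Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

\bibitem{wu} W.~Wu et al. Matching randomized bounds for finite-sum nonconvex-concave optimization. arXiv:2610.16991, 2026.

\bibitem{zwlg} G.~Zhang, Y.~Wang, L.~Lessard and R.~Grosse. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. \emph{AISTATS}, 2022.

\bibitem{atta} H.~Zheng, Z.~Zhang, J.~Gu, H.~Lee and A.~Prakash. Efficient adversarial training with transferable adversarial examples. \emph{CVPR}, 2020.

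\end{thebibliography}

\end{document}
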